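\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\title{Sampling Deep Boltzmann Machines with Bounded Layer Norms:\\
Quasi-Polynomial Time at Any Depth, and Optimality under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a Boltzmann machine with $\ell$ layers of $n$ units, edges only within a layer or between consecutive layers, arbitrary biases, and weight blocks of Frobenius norm at most $R\ge1$. We give a classical algorithm that samples from it and estimates its partition function, with error $\epsilon$, in time
\[
n^{O(R^2\min\{\ell,\ \log n/\log\log n\})}\,(\ell/\epsilon)^{O(1)}.
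\]
The algorithm also estimates the log-likelihood and its gradient. For fixed $R$ the time is quasi-polynomial at every depth, whereas earlier bounds are exponential in the depth or in the width. Under the randomized Exponential Time Hypothesis (ETH), the exponent of $n$ is optimal up to an absolute constant when $R$ is a sufficiently large constant and $\ell$ is a sufficiently large constant or is unrestricted. The same holds for quantum algorithms if they need exponential time for 3-SAT.
\end{abstract}

\section{Introduction}

In 2009, Salakhutdinov and Hinton introduced the deep Boltzmann machine (DBM), an Ising model whose units are arranged in layers~\cite{SH09}. Training a DBM by maximum likelihood requires expectations under its Gibbs distribution. With unrestricted weights, sampling is intractable even for two layers~\cite{LS10}, and heuristics such as contrastive divergence~\cite{Hin02} are used instead.

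Wiebe, Kapoor, Granade and Svore~\cite{WKGS15} proposed an alternative with controlled error, which they derived from a quantum algorithm~\cite{WKS14}. Their Instrumental Rejection Sampling (IRS) proposes configurations from a variational approximation and accepts about one in $\kappa$. They argued that it suits strongly regularized machines, parallelizes well and scales well with the number of layers. These advantages depend on the size of $\kappa$, which they studied numerically on small examples. This leaves a basic question: if the weights of each layer are kept bounded in Euclidean norm, how does the cost of an accurate gradient depend on the depth?

For IRS with a product proposal, the dependence can be exponential. Take $\lfloor\ell/2\rfloor$ disjoint edges of weight one. The fidelity of this model with a product distribution factorizes over the edges, so it is $e^{-\Omega(\ell)}$. The acceptance probability of an accurate sampler is then $e^{-\Omega(\ell)}$ as well.

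The best general algorithm we know for such machines is due to Koehler, Lee and Risteski~\cite{KLR22}. Its cost is exponential in the number of outlying eigenvalues of the weight matrix, and each layer can contribute order $R^2$ of them. Rapid mixing is known when the spectrum has width below one~\cite{EKZ22}, which the norm bound guarantees only for small $R$. Mean-field bounds~\cite{JKR19} hold for all $R$, but their error in the log-partition function grows with the number of units.

We answer the question up to a constant factor in the exponent. The answer is governed by
\begin{equation}\label{eq:Lambda}
\Lambda=R^2\log n\cdot\min\Bigl\{\ell,\ \frac{\log n}{\log\log n}\Bigr\},
\end{equation}
where $n$ is the width and $R\ge 1$ bounds the Frobenius norm of each weight block. Theorem~\ref{thm:upper} gives a sampler with cost $e^{O(\Lambda)}(\ell/\epsilon)^{O(1)}$. Thus the exponent of $n$ grows linearly with the depth up to about $\log n/\log\log n$ layers and then stops growing. For fixed $R$, the sampler has polylogarithmic parallel depth after an initial linear algebra step.

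Theorem~\ref{thm:lower} shows that a DBM in this class can encode 3-SAT on $\Omega(\Lambda)$ variables, provided $R$ and $\ell$ exceed an absolute constant and $R$ is at most a small power of $n$. Under ETH, therefore, both the linear growth and the level at which it stops are unavoidable. Table~\ref{tab:cost} compares these bounds with earlier ones. The results also apply to one-dimensional Ising chains with arbitrary couplings of range $n$ and size $O(1/n)$ (Corollary~\ref{cor:kac}).

\begin{table}[t]
\centering
\begin{tabular}{|l|c|}
\hline
Method & Worst-case cost\\
\hline
Transfer matrix & $2^{O(n)}\ell$\\
IRS with a product proposal~\cite{WKGS15} & at least $e^{\Omega(\ell)}$\\
Low-rank decomposition~\cite{KLR22} & $(n\ell R)^{O(R^2\ell)}$\\
Theorem~\ref{thm:upper} & $n^{O(R^2\min\{\ell,\,\log n/\log\log n\})}\,\ell^{O(1)}$\\
\hline
Any algorithm, under ETH (Corollary~\ref{cor:eth}) & $n^{\Omega(R^2\min\{\ell,\,\log n/\log\log n\})}$\\
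\hline
\end{tabular}
\caption{Cost of sampling to a small constant error from a machine with $\ell$ layers of width $n$ and weight blocks of Frobenius norm at most $R$. In the last row $R$ is a large constant, and $\ell$ is a large constant or is unrestricted.}\label{tab:cost}
\end{table}

The depth $\log n/\log\log n$ has a simple explanation. A layer has $O(R^2)$ strongly coupled directions, and each can hold about $\log n$ bits. To influence a given layer, the signals from $L$ other layers must share the weight budget of the layers in between. Each signal then has gain about $L^{-1/2}$ per layer. It drops below the thermal noise once $L^{-L/2}$ is smaller than $n^{-1/2}$.

Some of our ingredients are known. The use of mixtures of product distributions near mean-field fixed points follows Eldan and Gross~\cite{EG18}, who build on Chatterjee and Dembo~\cite{CD16}. Our treatment of a single layer adapts~\cite{KLR22}. Summing over all paths through pools of samples appears in~\cite{NBR03,Ait19,KCJ22}, and parallel versions appear in~\cite{Ait19,CCS22}. Hardness of low-rank convex quadratic maximization was recently proved in~\cite{DJ26,Das26}, and we include a short proof of the variant we need. The main new steps are a multiscale covering of the fields that one layer can experience (Lemma~\ref{lem:cover}) and a matching construction that carries many signals through weak weights (Lemma~\ref{lem:path} and the proof of Theorem~\ref{thm:lower}).

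\section{Layerwise Instrumental Sampling}

Rejection sampling needs a proposal that is good in all layers at once, so the losses of the layers multiply. We avoid this by proposing each layer separately and then considering every combination of the proposals. This section analyzes that procedure for an arbitrary distribution. Section~\ref{sec:train} supplies the proposals for Boltzmann machines.

Let $p=P/Z$ be a positive distribution on tuples $x=(x_1,\dots,x_\ell)$ from a product of finite sets. Let $Q_t$ be a positive distribution for $x_t$, and put $Q(x)=\prod_tQ_t(x_t)$. Draw a \emph{pool} of $N$ samples from each $Q_t$, all independently. A \emph{path} selects one member of each pool, so there are $N^\ell$ paths. Define
\begin{equation}\label{eq:Zhat}
\hat Z=\frac1{N^\ell}\sum_{\text{paths }x}\frac{P(x)}{Q(x)},
\end{equation}
and let $\hat x$ be a path chosen with probability proportional to its term in the sum. The next lemma shows that $N$ need only be large compared with $\ell$ times the rejection threshold of one layer.

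\begin{lemma}\label{lem:pool}
Call $x$ good if $p(x_t\mid x_1,\dots,x_{t-1})\le\kappa Q_t(x_t)$ for all $t$, and bad otherwise. Then $\EE\hat Z=Z$ and
\[
\EE|\hat Z/Z-1|\le 2p(\mathrm{bad})+\sqrt{(1+\kappa/N)^\ell-1}.
\]
The same quantity bounds the total variation distance between $p$ and the law of $\hat x$.
\end{lemma}

\begin{proof}
For a set $A$, let $Y_A$ be the contribution to $Y=\hat Z/Z$ from paths in $A$. Each path has law $Q$, so $\EE Y_A=p(A)$.

For $S\subseteq\{1,\dots,\ell\}$, let $Q_S=\prod_{t\in S}Q_t$, and let $\tilde p(x_S)$ be the total probability of the good configurations extending $x_S$. Every good $x$ satisfies
\[
p(x)\le\prod_{t\in S}\kappa Q_t(x_t)\prod_{t\notin S}p(x_t\mid x_1,\dots,x_{t-1}).
\]
Sum the right side over the coordinates outside $S$, from last to first. This gives $\tilde p(x_S)\le\kappa^{|S|}Q_S(x_S)$.

Now expand $Y_{\rm good}^2$ as an average over pairs of paths. A pair that selects the same pool member exactly in the layers $S$ has expected contribution
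\[
\sum_{x_S}\frac{\tilde p(x_S)^2}{Q_S(x_S)}\le\kappa^{|S|}.
\]
For $S=\emptyset$ the contribution is $p(\mathrm{good})^2$. The fraction of pairs with a given $S$ is at most $N^{-|S|}$. Hence $\mathrm{Var}(Y_{\rm good})\le(1+\kappa/N)^\ell-1$. Since $\EE|Y_{\rm bad}-p(\mathrm{bad})|\le2p(\mathrm{bad})$, the stated bound follows. Finally,
\[
|p(A)-\Pr(\hat x\in A)|=|\EE[(Y-1)Y_A/Y]|\le\EE|Y-1|.\qedhere
\]
\end{proof}

\section{Training Boltzmann machines with bounded layer norms}\label{sec:train}

We use units with values $\pm1$. Converting from $\{0,1\}$ units divides the weights by four and changes the biases. A configuration is $x=(x_1,\dots,x_\ell)$ with $x_s\in\{\pm1\}^n$, where narrower layers are padded with isolated units. Its probability is $p(x)=P(x)/Z$, with
\[
P(x)=\exp\bigl(b\cdot x+\tfrac12x^TWx\bigr).
\]
The matrix $W$ is symmetric with zero diagonal, and its $n\times n$ blocks $W_{su}$ vanish for $|s-u|>1$. We call this an \emph{$(n,\ell,R)$-machine} if $\|W_{su}\|_F\le R$ for all $s,u$. It is a DBM if also $W_{ss}=0$ for all $s$. The biases $b$ are arbitrary. We assume $n\ge16$ and $R\ge1$.

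Throughout, $\|\cdot\|$ denotes the Euclidean or operator norm, logarithms are natural, and implied constants are absolute. As in~\cite{WKGS15}, arithmetic operations and exponentials have unit cost. We treat singular value decomposition as a polynomial-time primitive.

\subsection{Instrumental distributions}

For a \emph{field} $g\in\RR^n$, let $\pi_g(x)=\prod_ie^{g_ix_i}/(2\cosh g_i)$. This is the product distribution with mean $\tanh g$, taken entrywise. Our instrumental distributions are uniform mixtures of these.

\begin{theorem}\label{thm:instr}
Given an $(n,\ell,R)$-machine, a layer $t$ and $\eta\in(0,\frac12)$, one can compute in $e^{O(\Lambda)}$ operations a list $\mathcal H_t$ of $e^{O(\Lambda)}$ fields with the following property. The mixture $Q_t=|\mathcal H_t|^{-1}\sum_{h\in\mathcal H_t}\pi_h$ satisfies
\[
\Pr_{x\sim p}\bigl[\,p(x_t\mid x_1,\dots,x_{t-1})>\kappa Q_t(x_t)\,\bigr]\le\eta,
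\qquad\text{where }\kappa=e^{O(\Lambda)}\eta^{-O(1)}.
\]
\end{theorem}

If $R^2>n$, the list $\{0\}$ works with $\kappa=2^n$. We therefore assume $R^2\le n$ in the proof of this theorem and in the two lemmas on which it rests.

Use the singular value decomposition to write $W_{su}=A_{su}+K_{su}$, where the \emph{strong part} $A_{su}$ keeps the singular values above $1/12$. Then $\operatorname{rank}A_{su}\le144R^2$ and $\|K_{su}\|\le1/12$. Let $E_s$ be the sum over $u$ of the column spaces of $A_{su}$, so that $\dim E_s\le432R^2$. For a sequence of fields $g=(g_1,\dots,g_\ell)$, put
\[
F_s(g)=\sum_{|u-s|\le1}K_{su}\tanh g_u .
\]
The map $F$ is $\frac14$-Lipschitz in the norm $\max_s\|g_s\|$.

The first lemma assigns a field to each configuration of a layer. Events that are rare under the corresponding product distributions are then rare under the Gibbs distribution.

\begin{lemma}\label{lem:layer}
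There is $\Gamma=n^{O(R^2)}$ with the following property. Fix all layers except $s$, let $p_s$ be the conditional law of $x_s$, and put $f=b_s+\sum_{u=s\pm1}W_{su}x_u$. There is a map $x_s\mapsto g(x_s)\in\RR^n$ such that:
\begin{enumerate}
\item[(i)] each value $g$ satisfies $g=f+a+K_{ss}\tanh g$ for some $a\in E_s$ with $\|a\|\le2R\sqrt n$;
\item[(ii)] for any sets $B_g\subseteq\{\pm1\}^n$ indexed by the values of the map,
\[
p_s\{x_s:x_s\in B_{g(x_s)}\}\le\Gamma\max_g\pi_g(B_g)^{1/2}.
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:layer}. Apply the lemma to every layer of a configuration $x$. This gives fields $g^*_s=g_s^*(x)$ that satisfy
\begin{equation}\label{eq:mf}
g^*_s=b_s+a_s+F_s(g^*)+e_s,\qquad a_s\in E_s,\quad\|a_s\|\le4n.
\end{equation}
Here $a_s$ is the vector from (i) plus $\sum_{u=s\pm1}A_{su}x_u$, and
\begin{equation}\label{eq:noise}
e_s=\sum_{u=s\pm1}K_{su}(x_u-\tanh g_u^*).
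\end{equation}
The noise $e_s$ is small with high probability. It remains to list, approximately, the values that $g_t^*$ can take in a solution of \eqref{eq:mf}.

Since $F$ is a contraction, it would suffice to guess $a_s$ in the $O(\log n)$ layers nearest to $t$. The next lemma uses a shorter window. In each layer it also guesses a coarse correction in many more directions, which makes errors decay faster at no greater cost per layer. Put
\[
k=\Bigl\lceil\frac{3\log n}{2\log\log n}\Bigr\rceil,\qquad
\mathcal W=\{s\in\{1,\dots,\ell\}:|s-t|<k\}.
\]

\begin{lemma}\label{lem:cover}
For each $\rho\ge1$, one can compute in $e^{O(\Lambda)}$ operations a list $\mathcal H_t$ of $e^{O(\Lambda)}$ fields with the following property. If $g^*$ satisfies \eqref{eq:mf} with $\|e_s\|\le\rho$ for all $s\in\mathcal W$, then $\|h-g_t^*\|\le10\rho$ for some $h\in\mathcal H_t$.
\end{lemma}

\begin{proof}
Set
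\[
\theta=\tfrac1{16}(\log n)^{-1/3},\qquad r_j=8\rho+(8\theta)^{k-j}\sqrt n\quad(0\le j\le k).
\]
Since $(8\theta)^k\le n^{-1/2}$, we have $r_0\le9\rho$. Let $V_s$ be the span of the left singular vectors of the matrices $K_{su}$, over all $u$, with singular value above $\theta$. Let $\Pi_s$ be the orthogonal projection onto $V_s$. Then
\[
d_s:=\dim V_s\le3R^2/\theta^2,\qquad\|(1-\Pi_s)K_{su}\|\le\theta .
\]
Fix orthonormal bases of $E_s$ and $V_s$.

\emph{The list.} Let $\mathcal A_s\subset E_s$ consist of the vectors whose coordinates are multiples of $1/n$ in $[-4n,4n]$. It has $n^{O(R^2)}$ elements, and one of them lies within distance $1$ of $a_s$.

For $|s-t|=j-1$ with $1\le j\le k$, let $\mathcal C_s\subset V_s$ consist of the vectors whose coordinates are $\theta r_j/\sqrt{d_s}$ times an integer vector of $\ell_1$ norm at most $d_s/\theta$. If $d_s=0$, let $\mathcal C_s=\{0\}$. Rounding coordinates toward zero shows that every $c\in V_s$ with $\|c\|\le r_j$ lies within $\theta r_j$ of $\mathcal C_s$. Encoding the integers by their signs and their unary magnitudes enumerates $\mathcal C_s$ and gives
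\[
|\mathcal C_s|\le2^{2d_s+d_s/\theta}=2^{O(R^2/\theta^3)}=n^{O(R^2)}.
\]

For every choice of $\hat a_s\in\mathcal A_s$ and $\hat c_s\in\mathcal C_s$ for all $s\in\mathcal W$, consider the system
\begin{equation}\label{eq:free}
g_s=b_s+\hat a_s+\hat c_s+F_s(g)\qquad(s\in\mathcal W),
\end{equation}
with $g_s=0$ outside $\mathcal W$. It has a unique solution. Starting from $b_s+\hat a_s+\hat c_s$, fixed-point iteration finds the solution to accuracy $1$ in $O(\log n)$ steps. Put the resulting approximation to $g_t$ in $\mathcal H_t$. The number of choices is $n^{O(R^2|\mathcal W|)}=e^{O(\Lambda)}$.

\emph{Correctness.} Given $g^*$, choose each $\hat a_s$ within $1$ of $a_s$. We choose the $\hat c_s$ from the outside of the window inward, so that later choices correct earlier rounding errors.

For $j=k,\dots,0$, let $\mathcal S_j$ be the system obtained from \eqref{eq:free} by replacing the equations with $|s-t|<j$ by
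\begin{equation}\label{eq:pinned}
g_s=b_s+\hat a_s+\Pi_sF_s(g^*)+(1-\Pi_s)F_s(g).
\end{equation}
Each $\mathcal S_j$ is the fixed-point equation of a $\frac14$-contraction. It involves $\hat c_s$ only for $|s-t|\ge j$.

Define the \emph{error} of $g$ at layer $s$ to be $\|g_s-g_s^*\|$ if $s\in\mathcal W$, and $\|\tanh g_s^*\|$ otherwise. In both cases it bounds $\|\tanh g_s-\tanh g_s^*\|$. We show by downward induction that, for suitable $\hat c_s$, the solution of $\mathcal S_j$ has error at most $r_j$ at the layers with $|s-t|=j$. For $j=k$ this holds because $r_k\ge\sqrt n$.

Suppose it holds for some $j\ge1$. Let $g$ solve $\mathcal S_j$, and let $\mu$ be its largest error over $|s-t|<j$. Subtracting \eqref{eq:mf} from \eqref{eq:pinned} gives
\[
\mu\le2\rho+3\theta\max\{\mu,r_j\}.
\]
If $\mu>r_j$, this would imply $\mu\le2\rho/(1-3\theta)<r_j$. Hence $\mu\le r_j$, and so $\mu\le2\rho+3\theta r_j$.

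For $|s-t|=j-1$, put $c_s=\Pi_s(F_s(g^*)-F_s(g))$. Layer $s$ and its neighbors have error at most $r_j$, so $\|c_s\|\le r_j$. The same $g$ would solve $\mathcal S_{j-1}$ if we could take $\hat c_s=c_s$. Instead choose $\hat c_s\in\mathcal C_s$ within $\theta r_j$ of $c_s$. By contraction, this moves the solution by at most $\frac43\theta r_j$ in every layer. The solution of $\mathcal S_{j-1}$ therefore has error at most
\[
2\rho+5\theta r_j\le(2+40\theta)\rho+(8\theta)^{k-j+1}\sqrt n\le r_{j-1}
\]
at distance $j-1$ from $t$. This completes the induction.

The system $\mathcal S_0$ is \eqref{eq:free}. The list therefore contains a field within $r_0+1\le10\rho$ of $g_t^*$.
\end{proof}

Product distributions with nearby fields have a small $\alpha=2$ divergence, which is the quantity that controls rejection sampling in~\cite{WKGS15}. Appendix~\ref{app:instr} uses this fact to deduce Theorem~\ref{thm:instr} from the two lemmas.

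\subsection{Sampling algorithm}

Algorithm~\ref{alg:main} combines these mixtures with the pools of Section~2. It needs no prior estimate of $Z$.

\begin{algorithm}[t]
\begin{algorithmic}
\Require An $(n,\ell,R)$-machine and $\epsilon\in(0,\frac12)$.
\State Set $\eta=\epsilon/(4\ell)$, take $\kappa$ from Theorem~\ref{thm:instr}, and set $N=\lceil8\ell\kappa/\epsilon^2\rceil$.
\For{each layer $t$, in parallel}
\State Compute the list $\mathcal H_t$.
\State Draw $N$ samples from $Q_t$ and evaluate $Q_t$ at each of them.
\EndFor
\State Evaluate \eqref{eq:Zhat} by multiplying $N\times N$ matrices.
\State Draw a path $\hat x$ with probability proportional to $P(\hat x)/Q(\hat x)$.
\State \Return $\hat Z$ and $\hat x$.
\end{algorithmic}
\caption{Layerwise instrumental sampling.}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:upper}
On any $(n,\ell,R)$-machine, Algorithm~\ref{alg:main} uses $e^{O(\Lambda)}(\ell/\epsilon)^{O(1)}$ operations. Its output satisfies $\EE\hat Z=Z$ and $\EE|\hat Z-Z|\le\epsilon Z$, and the law of $\hat x$ is within $\epsilon$ of $p$ in total variation. Once the singular value decompositions and the bases of $E_s$ and $V_s$ are known, its parallel depth is
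\[
O\bigl(\log^2n+(\Lambda+\log(\ell/\epsilon))\log(2\ell)\bigr).
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:instr} and a union bound give $p(\mathrm{bad})\le\epsilon/4$. Also $(1+\kappa/N)^\ell-1\le e^{\epsilon^2/8}-1\le\epsilon^2/4$. Lemma~\ref{lem:pool} now gives the error bounds.

The weight $P(x)/Q(x)$ is a product of factors that each involve at most two consecutive layers. So \eqref{eq:Zhat} can be read from a product of at most $\ell$ matrices of size $N\times N$. Multiply them along a balanced binary tree. To draw $\hat x$, first draw its two endpoints and then draw midpoints recursively, using the stored partial products. This takes $O(\ell N^3)$ operations and depth $O(\log(2\ell)\log N)$.

The list entries can be computed independently, each by $O(\log n)$ iterations of depth $O(\log n)$. Enumerating the grids, sampling and evaluating the mixtures, and filling the matrices take depth $O(\Lambda)$. Their cost is polynomial in $\ell$, $N$ and $e^\Lambda$.
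\end{proof}

Exact arithmetic is needed only for exact unbiasedness. Errors in the decompositions amount to a small perturbation of the weights, the list entries need only constant accuracy, and the sum over paths involves only positive numbers. Working with finite precision therefore costs a factor polynomial in the input length and the operation count.

\subsection{Estimating the likelihood and its gradient}

Let the first layer be visible, and let $w$ be the vector of edge weights. For $N_{\rm train}$ training vectors $v$, the objective is
\[
O_{\rm ML}=\frac1{N_{\rm train}}\sum_v\log p(x_1=v)-\frac\lambda2\|w\|^2 .
\]

\begin{corollary}\label{cor:grad}
For any $(n,\ell,R)$-machine, $e^{O(\Lambda)}(\ell N_{\rm train}/\epsilon)^{O(1)}$ operations suffice to estimate $O_{\rm ML}$ within $\epsilon$, and its gradient within $\epsilon$ in Euclidean norm, with probability at least $2/3$.
\end{corollary}

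\begin{proof}
Clamping the visible layer removes it and changes the biases of the next layer. Theorem~\ref{thm:upper} therefore applies to the clamped machines too. Each $p(x_1=v)$ is a known factor times a ratio of two partition functions. Apart from the known regularization term, each of the $O(\ell n^2)$ partial derivatives is a difference between clamped and unclamped expectations of a $\pm1$ variable. Run the algorithm polynomially many times with error $(\epsilon/n\ell N_{\rm train})^{C}$ for a large constant $C$. Markov's and Hoeffding's inequalities and a union bound give the claim. Factors polynomial in $n$ are absorbed because $\Lambda\ge\log n$.
\end{proof}

\subsection{Optimality}

The lower bound needs no edges within layers. It already applies to estimating the mean of one visible unit to constant accuracy.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for $n\ge C$. In each case below, a 3-CNF formula without repeated clauses can be converted in time $n^{O(1)}$ into a DBM of width $n$ whose weights and biases have $O(\log n)$ bits. A designated visible unit has mean at least $1/3$ if the formula is satisfiable, and at most $-1/3$ otherwise.
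\begin{enumerate}
\item[(a)] Given $\ell\ge C$ and $C\le R\le n^c$, the formula may have $c\Lambda$ variables. The DBM has at most $\min\{\ell,\log n\}$ layers, and its weight blocks have Frobenius norm at most $R$.
\item[(b)] The formula may have $c\log^2n/\log\log n$ variables. The DBM has at most $n$ layers, and every weight has absolute value at most $64/n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Randomized ETH states that, for some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT on $m$ variables in time $O(2^{c_0m})$~\cite{IP01}.

\begin{corollary}\label{cor:eth}
Assume randomized ETH. There is $c'>0$ such that the following holds for every sufficiently large constant $R$. Let $\ell$ be a sufficiently large constant, or let $\ell=n$. No bounded-error algorithm with running time $O(e^{c'\Lambda})$ performs any one of the following tasks on all DBMs with width $n$, at most $\ell$ layers and block norms at most $R$:
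\begin{itemize}
\item sampling within total variation distance $1/10$;
\item estimating $Z$ within a factor $1.01$;
\item estimating a given partial derivative of $O_{\rm ML}$ within $1/4$.
\end{itemize}
If ETH holds for quantum algorithms, then so does this conclusion.
\end{corollary}

\begin{proof}
Each task reveals the sign of the designated mean. For the first, average a constant number of samples. For the second, compare the partition functions obtained by clamping the designated unit to $+1$ and to $-1$. For the third, the derivative with respect to its bias is its known mean in the data minus its mean in the model.

Given a formula with $m$ variables, choose the least $n$ with $c\Lambda\ge m$. For large $m$ we have $\Lambda\le2m/c$, and the reduction takes time $n^{O(1)}=e^{O(m/R^2)}$. An algorithm as above would decide satisfiability in time $e^{O((c'+R^{-2})m)}$. For small $c'$ and large $R$, this contradicts the hypothesis.
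\end{proof}

Under the quantum version of ETH, then, a quantum computer can improve the worst-case cost on these classes only polynomially. The two theorems also give matching bounds for spin chains with Kac normalization.

\begin{corollary}\label{cor:kac}
Consider Ising models on $m$ spins with arbitrary fields, in which $W_{ij}=0$ for $|i-j|>n$ and $|W_{ij}|\le\beta/n$ otherwise. For $\beta\ge1$, sampling and estimating $Z$ with error $\epsilon$ take time $n^{O(\beta^2\log n/\log\log n)}(m/\epsilon)^{O(1)}$. Under randomized ETH, for fixed $\beta\ge128$ and $\epsilon=1/200$, neither task can be done in time $n^{o(\log n/\log\log n)}m^{O(1)}$.
\end{corollary}

\begin{proof}
Runs of $n$ consecutive spins form the layers of an $(n,\lceil m/n\rceil,\beta)$-machine, so Theorem~\ref{thm:upper} applies. Conversely, list the units of the DBM in Theorem~\ref{thm:lower}(b) layer by layer. This gives a chain of at most $n^2$ spins with range $2n$ and couplings at most $128/(2n)$. Now argue as in Corollary~\ref{cor:eth}.
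\end{proof}

\section{Outlook}

Mean-field instrumental distributions give accurate and parallelizable gradients for machines with bounded layer norms at any depth, provided they are mixed and applied one layer at a time. Under ETH the resulting exponent has the best possible order. The constants in our exponents are large, however, so Algorithm~\ref{alg:main} is not practical as it stands. Lemma~\ref{lem:pool} holds for any proposals, and much shorter lists may suffice for machines trained on real data. Our results concern evaluating the objective and its gradient. They do not show that gradient ascent finds a global optimum.

A bounded Frobenius norm excludes random weights of size $1/\sqrt n$. It would be interesting to determine the cost when each block is a matrix of small operator norm plus one of low rank. The corresponding question for layered quantum Hamiltonians is also left open here.

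\appendix

\section{Review of product distributions}

We use three standard estimates. The proof of the third is the usual decoupling argument for the Hanson--Wright inequality~\cite{RV13}.

\begin{lemma}\label{lem:prod}
Let $x\sim\pi_g$ and $z=x-\tanh g$.
\begin{enumerate}
\item[(a)] For every field $h$, $\sum_x\pi_g(x)^2/\pi_h(x)\le e^{\|g-h\|^2}$.
\item[(b)] If $\|M\|\le1$, then $\EE e^{\|Mz\|^2/4}\le e^{\|M\|_F^2/2}$.
\item[(c)] If $M$ has zero diagonal and $\|M\|\le1/6$, then $\EE e^{z^TMz}\le e^{16\|M\|_F^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The logarithm of the sum is $\psi(2g-h)-2\psi(g)+\psi(h)$, where $\psi(g)=\sum_i\log\cosh g_i$. The Hessian of $\psi$ is at most the identity.

(b) Hoeffding's lemma gives $\EE e^{a\cdot z}\le e^{\|a\|^2/2}$. Let $\zeta$ be a standard Gaussian vector, and let $\sigma_j$ be the singular values of $M$. Then
\[
\EE e^{\|Mz\|^2/4}=\EE e^{\zeta\cdot Mz/\sqrt2}\le\EE e^{\|M^T\zeta\|^2/4}=\prod_j(1-\sigma_j^2/2)^{-1/2}\le e^{\|M\|_F^2/2}.
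\]

(c) For a uniformly random set $S$ of coordinates, $z^TMz=4\,\EE_S\,z_S^TM_{S,S^c}z_{S^c}$. Apply Jensen's inequality and then Hoeffding's lemma in $z_S$. This bounds the expectation by $\EE_S\EE\exp(8\|M_{S,S^c}z_{S^c}\|^2)$. Now apply (b) to $\sqrt{32}\,M_{S,S^c}$.
\end{proof}

We also use the variational bound $\log Z\ge\EE_{x\sim\pi}\log(P(x)/\pi(x))$, valid for every distribution $\pi$. If $\pi$ is a product distribution with mean $m$ and $\varphi$ is affine in each coordinate separately, then $\EE_\pi\varphi=\varphi(m)$.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:layer}}\label{app:layer}

As in~\cite{KLR22}, we handle the large positive eigenvalues with a grid and the large negative ones with a fixed-point equation. Write $x$ for $x_s$ and $K$ for $K_{ss}$. Write $W_{ss}=A_++A_-+K$, where $A_+\succeq0$ and $A_-\preceq0$ are the positive and negative parts of $A_{ss}$.

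Project $x$ onto the column space of $A_+$. In a fixed orthonormal basis of that space, round the coordinates toward zero to multiples of $1/n$, and call the result $y=y(x)$. Then $y$ takes $n^{O(R^2)}$ values, $\|y\|\le\sqrt n$, and
\[
(x-y)^TA_+(x-y)\le R/n\le1.
\]
For each value of $y$, Brouwer's theorem gives $m\in[-1,1]^n$ with
\[
m=\tanh g,\qquad g=f+A_+y+(A_-+K)m .
\]
Fix one such solution for each $y$, and let $g(x)$ be the field belonging to $y(x)$. Property (i) holds with $a=A_+y+A_-m$.

For (ii), fix a value of $y$ and put $z=x-m$. The function $(f-g)\cdot x+\frac12x^TW_{ss}x$ is affine in each coordinate. The variational bound with $\pi=\pi_g$ therefore gives, for every $x$,
\begin{align*}
\log\frac{p_s(x)}{\pi_g(x)}
&\le(f-g+W_{ss}m)\cdot z+\tfrac12z^TW_{ss}z\\
&=(m-y)^TA_+z+\tfrac12z^T(A_++A_-+K)z\\
&\le\tfrac12(x-y)^TA_+(x-y)+\tfrac12z^TKz .
\end{align*}
The last step completes the square and drops two nonpositive terms. On the cell $\{x:y(x)=y\}$ we thus have $p_s(x)\le\pi_g(x)\exp(\frac12+\frac12z^TKz)$.

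The diagonal of $K$ is minus the diagonal of $A_{ss}$. Its $\ell_1$ norm is at most the sum of the singular values of $A_{ss}$, which is at most $12R^2$. Since $z_i^2\le4$, the diagonal contributes at most $48R^2$ to $z^TKz$. The off-diagonal part of $K$ has operator norm at most $1/6$ and Frobenius norm at most $R$. Lemma~\ref{lem:prod}(c) now gives $\EE_{\pi_g}e^{z^TKz}\le e^{64R^2}$.

By Cauchy--Schwarz, the part of $B_g$ in the cell has $p_s$-probability at most $e^{1/2+32R^2}\pi_g(B_g)^{1/2}$. Summing over the $n^{O(R^2)}$ cells proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:instr}}\label{app:instr}

Let $x\sim p$, and let $g^*=g^*(x)$ be as in \eqref{eq:mf}. We apply Lemma~\ref{lem:layer}(ii) three times. Each time we condition on the other layers and then average over them. The sets $B_g$ may depend on those layers.

First, for $u=s\pm1$ take $B_g=\{x_u:\|K_{su}(x_u-\tanh g)\|>\rho/2\}$. Lemma~\ref{lem:prod}(b) gives $\pi_g(B_g)\le e^{R^2/2-\rho^2/16}$. By \eqref{eq:noise}, the probability that $\|e_s\|>\rho$ for some $s\in\mathcal W$ is at most $4k\Gamma e^{R^2/4-\rho^2/32}$. Choose $\rho\ge1$ with
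\[
\rho^2=O(R^2\log n+\log(1/\eta))
\]
so that this is at most $\eta/3$. Let $\mathcal H_t$ be the list from Lemma~\ref{lem:cover}, and let $h(g)$ be a fixed choice of a nearest list element to $g$. Except with probability $\eta/3$, we have $\|g_t^*-h(g_t^*)\|\le10\rho$.

Second, put $\tau=(3\Gamma/\eta)^2$. If $\|g-h(g)\|\le10\rho$, take
\[
B_g=\{x_t:\pi_g(x_t)>\tau e^{100\rho^2}\pi_{h(g)}(x_t)\},
\]
and otherwise take $B_g=\emptyset$. Lemma~\ref{lem:prod}(a) and Markov's inequality give $\pi_g(B_g)\le1/\tau$. So $x_t\in B_{g_t^*}$ with probability at most $\eta/3$.

Third, take $B_g=\{x_t:p(x_t\mid x_1,\dots,x_{t-1})>\tau\pi_g(x_t)\}$. Conditional probabilities sum to one, so again $\pi_g(B_g)\le1/\tau$. The corresponding event has probability at most $\eta/3$.

Outside these three events,
\[
p(x_t\mid x_1,\dots,x_{t-1})\le\tau\,\pi_{g_t^*}(x_t)\le\tau^2e^{100\rho^2}\pi_{h(g_t^*)}(x_t)\le\tau^2e^{100\rho^2}|\mathcal H_t|\,Q_t(x_t).
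\]
The coefficient of $Q_t(x_t)$ is $e^{O(\Lambda)}\eta^{-O(1)}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first encode the formula in a convex quadratic function of rank $D$. We then realize each of its $D$ directions by a nearly critical path running through the layers. The first step is a variant of the hardness results in~\cite{DJ26,Das26}.

\begin{lemma}\label{lem:rank}
Let $D\ge2$, and let $q\ge2$ be a power of two. Take a 3-CNF formula with at most $(D-1)\log_2q$ variables and no repeated clauses. In time $(Dq)^{O(1)}$ one can compute $U\in\RR^{D\times M}$ and $f\in\RR^M$, with $M$ and all entries bounded by $(Dq)^{O(1)}$, such that the following holds. Let
\[
\Phi(z)=\tfrac12\|Uz\|^2+f\cdot z,
\]
and let $\Phi_\pm$ be its maximum over $z\in\{\pm1\}^M$ with $z_1=\pm1$. Then $\Phi_+-\Phi_-$ is at least $1$ if the formula is satisfiable, and at most $-1$ otherwise.
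\end{lemma}

\begin{proof}
Add one new variable as a positive literal to every clause. Store it in an integer $s_0$, whose \emph{legal} values are $0$ and $1$. Store the original variables as the bits of integers $s_1,\dots,s_{D-1}$, with legal values $0,\dots,q-1$.

For a clause whose original variables lie in $s_i,s_j,s_k$, with repetitions allowed, introduce another coordinate $s_a$ and the equation
\[
s_a=s_0+qs_i+q^2s_j+q^3s_k .
\]
The legal values of $s_a$ are those produced by legal $s_0,s_i,s_j,s_k$ that satisfy the clause. These equations define a subspace $\mathcal L$ of dimension $D$. Base-$q$ expansions are unique, so the points of $\mathcal L$ with all coordinates legal encode exactly the satisfying assignments of the enlarged formula. Each equation has an integer coefficient vector of norm at most $5q^3$. Hence an integer point outside $\mathcal L$ has squared distance at least $1/\omega$ from $\mathcal L$, where $\omega=25q^6$.

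Write every coordinate, including the first $D$, as $s_a=\sum_{j=1}^{q^4}\xi_{aj}$ with $\xi_{aj}\in\{0,1\}$. Call this string \emph{sorted} if its ones come first. Let $\iota_a(v)$ be $1$ if $v$ is illegal for $s_a$ and $0$ otherwise. Define
\[
C_a=\omega\Bigl(\sum_j(2j-1)\xi_{aj}-s_a^2\Bigr)+\iota_a(0)+\sum_j\bigl(\iota_a(j)-\iota_a(j-1)\bigr)\xi_{aj}.
\]
For a sorted string, $C_a=\iota_a(s_a)$. For any other string the first bracket is at least $2$, so $C_a\ge2\omega-q^4\ge1$. Now put
\[
\mathrm{cost}(\xi)=\omega\operatorname{dist}(s,\mathcal L)^2+\sum_aC_a+\tfrac12\xi_{01}.
\]
Its minimum with $\xi_{01}=1$ is $\frac12$. Its minimum with $\xi_{01}=0$ is $0$ if the original formula is satisfiable, and at least $1$ otherwise.

Let the $D$ rows of $O$ be an orthonormal basis of $\mathcal L$. Since $\operatorname{dist}(s,\mathcal L)^2=\|s\|^2-\|Os\|^2$, the cost equals $-\omega\|Os\|^2$ plus an affine function of $\xi$. Substitute $\xi=(1-z)/2$, with $z_1$ corresponding to $\xi_{01}$. Up to an additive constant, $-2\,\mathrm{cost}$ is then a function $\Phi$ of the required form.
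\end{proof}

The next lemma constructs a Gaussian path with an arbitrarily large variance in one direction. That direction can be reached from every node, although only one edge in $2L$ is strong.

\begin{lemma}\label{lem:path}
Let $L\ge2$ and $\mu\ge1$ be integers, and let $\chi\ge2$. Put $J=2L\mu+2$ and $B=(2L)^L$. There are explicit $v_1,\dots,v_{J-1}\in(0,1)$ with $v_i\le1/(2L)$ unless $i\equiv L+1\pmod{2L}$, such that the following holds. The symmetric matrix $T$ defined by
\[
y^TTy=\sum_{i=1}^Jy_i^2-2\sum_{i<J}v_iy_iy_{i+1}
\]
is positive definite, and $T^{-1}=\chi\gamma\gamma^T+\Sigma$. Here $\frac12\le\gamma_i\le B$ for all $i$, and $\Sigma\succeq0$ has entries of absolute value at most $16JL^2B^2$.
\end{lemma}

\begin{proof}
Put $\vartheta=1/(2L)$. Let $d_1=1/\chi$ and $d_J=1$. Let $d_2,\dots,d_{J-1}$ consist of $\mu$ periods, each made of $L$ copies of $\vartheta^2$ followed by $L$ copies of $1-\vartheta^2$. Set $v_i=\sqrt{(1-d_i)d_{i+1}}$. Unless $i\equiv L+1\pmod{2L}$, one of the two factors under the root is $\vartheta^2$, so $v_i\le\vartheta$. Expanding the squares shows that
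\[
y^TTy=d_1y_1^2+\sum_{i<J}\bigl(\sqrt{d_{i+1}}\,y_{i+1}-\sqrt{1-d_i}\,y_i\bigr)^2 .
\]
Thus $T$ is positive definite. Define $\gamma_1=1$ and $\gamma_{i+1}=\gamma_i\sqrt{(1-d_i)/d_{i+1}}$. By the identity, a centered Gaussian vector with covariance $T^{-1}$ can be written as
\[
y_i=\sqrt\chi\,\gamma_i\zeta_1+\sum_{j=2}^i\frac{\gamma_i}{\gamma_j\sqrt{d_j}}\,\zeta_j,
\]
where the $\zeta_j$ are independent standard Gaussians. Let $\Sigma$ be the covariance of the second term.

We have $\gamma_2=\sqrt{1-1/\chi}/\vartheta\in[1,2L]$. Put $\sigma=\sqrt{1-\vartheta^2}/\vartheta\in[1,2L]$. Within a period, $\gamma$ is multiplied by $\sigma$ for $L-1$ steps, stays fixed for one step, and is divided by $\sigma$ for $L-1$ steps. It stays fixed between periods, and $\gamma_J=\sqrt{1-1/\chi}$. Hence $\frac12\le\gamma_i\le B$. It follows that $\Sigma_{ii}\le J(2B)^2(2L)^2$, which also bounds the other entries of $\Sigma$.
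\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Clusters.} We imitate continuous variables by sums of spins, in the manner of Simon and Griffiths~\cite{SG73}. A \emph{cluster} $a$ is a set of $N_a\le n$ units in one layer. It has magnetization $m_a\in[-1,1]$ and scaled sum $y_a=\sqrt{N_a}\,m_a$. To \emph{join} clusters $a,a'$ in consecutive layers with strength $v$, give every edge between them the weight $v/\sqrt{N_aN_{a'}}$. This adds $vy_ay_{a'}$ to $\log P$ and $v^2$ to the squared Frobenius norm of the block.

Suppose a machine consists of $\mathcal N$ clusters and $\log P=H(m)$ is affine in each $m_a$ separately. Then
\begin{equation}\label{eq:cluster}
0\le\log Z-\sum_aN_a\log2-\max_{m\in[-1,1]^{\mathcal N}}\Bigl[H(m)-\sum_aN_aI(m_a)\Bigr]\le\mathcal N\log(n+1),
\end{equation}
where $I(m)=\frac{1+m}2\log(1+m)+\frac{1-m}2\log(1-m)$. The left inequality is the variational bound. For the right one, $m_a$ takes at most $n+1$ values, and each arises from at most $2^{N_a}e^{-N_aI(m_a)}$ configurations. The power series of $I$ gives
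\begin{equation}\label{eq:I}
y_a^2/2\le N_aI(m_a)\le y_a^2/2+y_a^4/N_a .
\end{equation}

\emph{Parameters.} Let $X=n^\alpha$, where the absolute constant $\alpha\in(0,\frac14)$ is fixed below. Let $q$ be the largest power of two that is at most $X$. Take
\[
\begin{array}{lll}
\text{in (a):}&\nu=\lfloor R^2/8\rfloor,&L=\lfloor\min\{\ell/4,\ \alpha\log n/\log\log n\}\rfloor,\\[2pt]
\text{in (b):}&\nu=1,&L=\lfloor\alpha\log n/\log\log n\rfloor .
\end{array}
\]
For $c$ small and $C$ large in terms of $\alpha$, we have $1\le\nu\le X$, $L\ge2$ and $B=(2L)^L\le X$. Put $D=\nu L$. Then $(D-1)\log_2q$ is at least the number of variables allowed in the theorem. Apply Lemma~\ref{lem:rank} to obtain $U$, $f$ and $M$.

Let $\mu=1$ in (a) and $\mu=M$ in (b), and put $J=2L\mu+2$. Set
\[
\Delta=(DJ+2M)\log(n+1)+M+3,\qquad G=100\Delta .
\]
Replace $U$ by $\sqrt G\,U$ and $f$ by $Gf$, so that the gap in Lemma~\ref{lem:rank} becomes $G$. Finally, let
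\[
U_*=\max\{1,\max_{r,j}|U_{rj}|\},\qquad\chi=256\,DJ(MU_*LB)^2 .
\]
For large $n$, all of $D,M,J,G,U_*,\chi$ are $X^{O(1)}$, with exponents that do not depend on $\alpha$. A fixed number of further quantities of size $X^{O(1)}$ appear below. We choose $\alpha$ so small that all these quantities, and $DJ$, are at most $n^{1/10}$.

\emph{The paths.} Take $D$ copies of the path in Lemma~\ref{lem:path}, with $\nu$ copies for each offset $o\in\{0,\dots,L-1\}$. Node $i$ of a path with offset $o$ is a cluster in layer $i+o$. It is joined to node $i+1$ with strength $v_i$. Call this edge \emph{strong} if $i\equiv L+1\pmod{2L}$. Nodes on a strong edge have $N=\lfloor n/(16\nu)\rfloor$ units, and all other nodes have $\lfloor N/L\rfloor$ units.

There are $J+L-1$ layers, and every path meets each of the layers $L,\dots,J$. The offsets are distinct modulo $2L$, so at most $\nu$ strong edges lie between any two consecutive layers. The paths therefore use at most $3\nu N\le3n/16$ units per layer. They contribute at most $\nu+D/(2L)^2\le2\nu$ to the squared Frobenius norm of each block. Every weight on them is at most $1/N$, because $\lfloor N/L\rfloor\ge N/(2L)$.

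\emph{The inputs.} We attach variables $z_1,\dots,z_M$, which are realized differently in (a) and (b). Each $z_j$ is attached to one node $i=i(r,j)$ of each path $r$. It contributes
\begin{equation}\label{eq:input}
f_jz_j+\sum_{r=1}^D\frac{U_{rj}}{\sqrt\chi\,\gamma_{i(r,j)}}\,z_j\,y_{r,i(r,j)}
\end{equation}
to $\log P$. By the choice of $\chi$, the squares of all these coupling coefficients sum to at most $1$.

Fix $z\in[-2,2]^M$. The couplings in \eqref{eq:input} put a field $u_r\in\RR^J$ on path $r$, with
\[
\gamma\cdot u_r=(Uz)_r/\sqrt\chi,\qquad\|u_r\|_1\le4MU_*/\sqrt\chi .
\]
By Lemma~\ref{lem:path},
\[
\max_{y\in\RR^J}\bigl[u_r\cdot y-\tfrac12y^TTy\bigr]=\tfrac12(Uz)_r^2+\tfrac12u_r^T\Sigma u_r,
\qquad0\le u_r^T\Sigma u_r\le1/D .
\]
The maximizer $T^{-1}u_r$ has entries of size $X^{O(1)}\le n^{1/10}$, while every path cluster has at least $n^{9/10}/64$ units. So the maximizer corresponds to magnetizations in $[-1,1]$. At that point the quartic terms in \eqref{eq:I}, summed over all paths, are at most $64DJn^{-1/2}\le1$.

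Consider now the terms inside the maximum in \eqref{eq:cluster} that come from the paths and from \eqref{eq:input}. By \eqref{eq:I} and the above, their maximum over the path magnetizations is within $1$ of $\Phi(z)$, uniformly for $z\in[-2,2]^M$.

Let $Z(\tau)$ be the partition function after $\tau z_1$ is added to $\log P$. In both cases we will show that, for some $Z_0$ independent of $\tau$,
\begin{equation}\label{eq:switch}
\bigl|\log Z(\tau)-\log Z_0-\max\{\Phi_++\tau,\ \Phi_--\tau\}\bigr|\le\Delta\qquad\text{for }|\tau|\le G/2 .
\end{equation}

\emph{Case (a).} Each $z_j$ is a single unit in layer $L+1$, attached to the path nodes in layer $L$. Treat it as a cluster of size one. Its term $I(z_j)$ lies in $[0,\log2]$. The function $\Phi(z)+\tau z_1$ is convex, so its maximum over $[-1,1]^M$ is attained at a vertex. Thus \eqref{eq:cluster} gives \eqref{eq:switch}.

There are $3L+1\le\min\{\ell,\log n\}$ layers, each with at most $n/2$ units. Each block has squared Frobenius norm at most $2\nu+1\le R^2/2$.

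\emph{Case (b).} Input $j$ is a cluster of $N$ units in layer $L+j$, with magnetization $m_j$. It is attached to the path nodes in layer $L+j-1$, which lies between $L$ and $J$. It is also joined with strength $2$ to its own partner cluster of $N$ units in that layer. Maximizing over the partner's magnetization in \eqref{eq:cluster} leaves the term $N\Psi(m_j)$, where
\[
\Psi(m)=\log\cosh2m-I(m).
\]
This function is even. Its derivative $2\tanh2m-\operatorname{artanh}m$ is strictly concave on $[0,1)$, vanishes at $0$, is positive at $\frac12$, and tends to $-\infty$ at $1$. The derivative therefore has a single positive zero $m_*\in(\frac12,1)$, and this zero is simple. By compactness there is an absolute constant $c_1>0$ such that
\[
\Psi(m)\le\Psi(m_*)-c_1(|m|-m_*)^2\qquad\text{on }[-1,1].
\]
Set $z_j=m_j/m_*\in[-2,2]$. For $|\tau|\le G/2$, the function $\Phi(z)+\tau z_1$ has Euclidean Lipschitz constant $X^{O(1)}\le n^{1/10}$ in $(m_1,\dots,m_M)$. Moving away from $\{\pm m_*\}^M$ can thus raise $\Phi(z)+\tau z_1+N\sum_j\Psi(m_j)$ by at most $n^{1/5}/(4c_1N)\le1$. Again \eqref{eq:cluster} gives \eqref{eq:switch}.

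There are at most $n$ layers, each with at most $5N\le n/2$ units. Every weight, including those that realize \eqref{eq:input}, has absolute value at most $2/N\le64/n$.

\emph{Reading the answer.} Suppose the formula is satisfiable. Then $\Phi_+\ge\Phi_-+G$, so the maximum in \eqref{eq:switch} is $\Phi_++\tau$ throughout $|\tau|\le G/2$. The function $\log Z(\tau)$ is convex, and its derivative at zero is $\EE z_1$. Hence
\[
\EE z_1\ge\frac{\log Z(0)-\log Z(-G/2)}{G/2}\ge1-\frac{4\Delta}G=0.96 .
\]
If the formula is unsatisfiable, the same argument on $[0,G/2]$ gives $\EE z_1\le-0.96$. In (a), designate the unit $z_1$. In (b), designate any unit of the first input cluster; by symmetry its mean is $m_*\EE z_1$. In both cases the mean has the required sign and absolute value at least $0.48$.

To make this unit visible, let $t$ be its layer and merge layers $t-j$ and $t+j$ for every $j\ge1$. The result is a DBM with the same distribution, in which the old layer $t$ comes first. Widths and squared block norms at most double, so the stated bounds hold. Finally, round all weights and biases toward zero to $O(\log n)$ bits, so that $\log P$ changes by at most $0.01$ everywhere. The designated mean keeps its sign and has absolute value above $1/3$. All steps take time $n^{O(1)}$.
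\end{proof}

\end{document}
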